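# Random Coordinate Minimization with Polished Transverse Directions: Approximate Third-Order Minima of Polynomials at Nearly First-Order Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper shows that random coordinate minimization reaches approximate third-order local minima if its transverse directions are first improved by coordinate minimization itself. Consider a polynomial in $n$ variables with a bounded initial sublevel set. With high probability, the method returns a point where the gradient has norm at most $\eta$ and the polynomial lies above its tangent plane, up to a quadratic term with coefficient $O(\eta^{2/3})$ and a quartic term with coefficient $O(n)$. There is no cubic term. For fixed bounds on the derivatives and on the initial gap, the method inspects $\tilde O(n/\eta^2)$ lines on average. Up to logarithms, this is the classical cost of the gradient condition alone. We prove that the factor $n$ is optimal, up to logarithms, for escape steps that inspect $\tilde O(n)$ lines. The method extends, with polynomial cost at fixed degree, to bounded constraint sets that satisfy a uniform linear independence condition.**

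## I. Introduction

Polynomial optimization problems are common in systems and control, and convex relaxations such as those of [3] are the standard tool for them. Calafiore, Novara and Possieri [1], building on [2], proposed an alternative that solves only univariate problems. It minimizes along random coordinates and, when these give no sufficient progress, along a uniformly random *transverse* direction. They proved convergence in probability to the set of global minimizers. Their result leaves open what univariate minimizations can achieve in *polynomial* time.

Global optimality is out of reach in general, since even testing local optimality is NP-hard [4]. The boundary of tractability is known: third-order local minima can be approximated in polynomial time, whereas finding a fourth-order one is NP-hard [5].

The known guarantees for inexpensive methods stop short of this boundary. Random coordinate descent makes the gradient smaller than $\eta$ in $O(n/\eta^2)$ steps, by the descent estimate of [6]. It also avoids nondegenerate strict saddles asymptotically [7]. Perturbed gradient descent [8] and several derivative-free methods [9], [10], [11] reach second-order stationary points in polynomial time. None of these guarantees excludes a saddle with positive semidefinite Hessian.

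Third-order guarantees have required heavier tools. The method of Anandkumar and Ge [5] uses an eigendecomposition of the Hessian and the tensor of third derivatives, and its test on the cubic term loses a factor $O(n^{3/2})$; see [12] for an adaptive version. The evaluation bounds of [13] assume that polynomial models can be minimized globally over balls. The method of [14] for cubic polynomials uses semidefinite programming.

The purpose of this paper is to reach third order within the scheme of [1]. The results are as follows.

1. For unconstrained problems with a bounded initial sublevel set, a new transverse step gives approximate third-order minima at the classical first-order cost, up to logarithms (Theorems 1 and 2). The method uses only restrictions of the objective to lines and stores a constant number of vectors. Its test on the cubic term loses a factor $O(\sqrt n)$.
2. No escape step that inspects $\tilde O(n)$ lines can improve this factor by more than logarithms (Theorem 3).
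3. Under a uniform constraint qualification, third-order optimality can be approximated in polynomial time for constrained problems of fixed degree (Theorem 4).
4. On an explicit quartic, the rule of [1] needs exponential time from a whole box of initial points, while the new method approximates a global minimizer in polynomial time (Proposition 1).

Several ingredients come from earlier work. Reducing a cubic problem to a quadratic one along a random direction is due to Khot and Naor [15]. We also use shift-and-invert iterations as in [16], the coordinate descent rate of [17], and the symmetric negative curvature step of [18]. The lower bound uses the spiked tensor model of [19], in the spirit of the query bounds of [20]. The main new point is identity (8) below. It shows that one resolvent of the Hessian exposes the worst cubic term, without any spectral gap or eigendecomposition.

## II. Problem statement

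### A. Notation

Throughout, $n\ge2$. The symbol $|\cdot|$ denotes the Euclidean norm, $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere, and $e_1,\dots,e_n$ are the coordinate vectors. For matrices and higher derivatives, $\|\cdot\|$ is the largest absolute value taken on unit vectors. The notation $\tilde O$ hides logarithmic factors.

A *line query* at $(y,s)$ returns the coefficients of the univariate polynomial $\lambda\mapsto f(y+\lambda s)$. It amounts to $\deg f+1$ evaluations of $f$. If $f$ is bounded below, one query provides:

- a global minimizer $G(y,s)$ of $f$ on $y+\mathbb Rs$, selected by a fixed measurable rule;
- the curvature $\kappa_y(s)\doteq s^\top\nabla^2f(y)s$, which is twice the coefficient of $\lambda^2$.

Arithmetic and univariate minimization are exact, and cost is measured in line queries.

### B. Problem statement

Given polynomials $f,h_1,\dots,h_m$, consider the problem

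$$\min f(x)\quad\text{with}\quad h_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$

We first treat $m=0$ and return to constraints in Section IV-C.

**Definition 1.** A point $x$ is an *$(\eta,\mu,C)$-minimum* of $f$ if $|\nabla f(x)|\le\eta$ and, for all $v\in\mathbb R^n$,

$$f(x+v)\ge f(x)+\nabla f(x)^\top v-\tfrac\mu2|v|^2-C|v|^4. \tag{2}$$

The goal is to compute such points with $C$ *independent of $\eta$ and $\mu$*. Any limit of them as $\eta,\mu\to0$ then satisfies $f(x+v)\ge f(x)-C|v|^4$, and so is a third-order local minimum in the sense of [5]. Its gradient vanishes, its Hessian is positive semidefinite, and its cubic Taylor term vanishes on the kernel of the Hessian.

## III. Random coordinate descent with polished transverse directions

In words, the transverse step works as follows. A random direction is *polished* by coordinate minimization, which damps its components of high curvature. A short, possibly uphill, move is made along it. If the cubic term of $f$ is harmful, this move creates negative curvature. A second polished direction finds that curvature, and $f$ is minimized along it.

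Fix $0<\mu\le L$ and $M>0$. For $\nu>0$, set

$$P\doteq\lceil4\ln(64n)\rceil,\qquad \tau\doteq\frac{2^{-P}}{200n},\qquad N_\nu\doteq\Big\lceil36nP\Big(1+\frac{2L}\nu\Big)\Big\rceil,\qquad \varrho\doteq2\sqrt{\frac LM}.$$

### A. Polishing a direction

Given $y$ and $\nu$, draw $\xi$ uniformly on $\mathbb S$ and let $s_0=\xi$. Obtain $s_k$ by $N_\nu$ exact minimizations along independent, uniformly random coordinates, started at $0$, of

$$s\mapsto\kappa_y(s)+\nu|s-s_{k-1}|^2. \tag{3}$$

A step is skipped if its univariate quadratic is not strictly convex. Each step needs three line queries, in the directions $s$, $e_i$ and $s+e_i$. Define $\mathrm{Pol}_j(y,\nu)\doteq s_j$.

When $H=\nabla^2f(y)\succeq-\frac\nu2I$, write

$$R\doteq\nu(H+\nu I)^{-1},\qquad \|s\|_\nu^2\doteq s^\top(H+\nu I)s/\nu.$$

Then

$$|s|^2\le2\|s\|_\nu^2,\qquad s^\top Hs\le\nu\|s\|_\nu^2,\qquad \|Rs\|_\nu\le2\|s\|_\nu,\qquad \|Rs\|_\nu\le\sqrt2\,|s|. \tag{4}$$

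Since $\mathbb E\xi_1^2=1/n$ and $\mathbb E\xi_1^4\le3/n^2$, the Paley–Zygmund inequality gives, for every vector $b$,

$$\mathbb P\big(|b^\top\xi|\ge|b|/(2\sqrt n)\big)\ge3/16. \tag{5}$$

**Lemma 1.** *Let $-\frac\nu2I\preceq H\preceq(6L+2\nu)I$ and $1\le j\le P$. Conditionally on $\xi$, one has $\|s_j-R^j\xi\|_\nu\le\tau$ with probability at least $15/16$.*

*Proof.* Let $A=H+\nu I$. Up to a constant, (3) equals $\zeta^\top A\zeta$ with $\zeta=s-Rs_{k-1}$. Minimizing along $e_i$ lowers it by $(A\zeta)_i^2/A_{ii}$. Since $A\succeq\frac\nu2I$ and $A_{ii}\le6L+3\nu$, each step multiplies its expected value by at most $1-1/(6n(1+2L/\nu))$. Hence, with $\delta=e^{-3P}$,

$$\mathbb E\big[\|s_k-Rs_{k-1}\|_\nu\,\big|\,s_{k-1}\big]\le\delta\|Rs_{k-1}\|_\nu.$$

For fixed $\xi$, let $D_k=\mathbb E\|s_k-R^k\xi\|_\nu$. By (4), $\|R^k\xi\|_\nu\le2^k$ for $k\ge1$, and

$$D_k\le2D_{k-1}+\delta(2D_{k-1}+2^k)\le4D_{k-1}+\delta2^k.$$

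Since $D_0=0$, it follows that $D_j\le\delta4^P$. By Markov's inequality, the failure probability is at most

$$\delta4^P/\tau=200n(8e^{-3})^P\le200n(64n)^{-3}<1/16.\qquad\square$$

**Lemma 2.** *Let $-\gamma<0$ be the smallest eigenvalue of $H=\nabla^2f(y)$. Assume that $2\gamma\le\nu<4\gamma$ and $H\preceq(6L+2\nu)I$. With probability at least $1/6$, the vector $s=\mathrm{Pol}_P(y,\nu)$ satisfies $\kappa_y(s)<-\frac\gamma2|s|^2$.*

*Proof.* By (5) and Lemma 1, the following two events hold together with probability at least $\frac3{16}\cdot\frac{15}{16}>\frac16$:

- the component of $\xi$ along a fixed unit eigenvector for $-\gamma$ has square at least $1/(4n)$;
- $\|s-w\|_\nu\le\tau$, where $w=R^P\xi$.

Let $Q=H+\frac\gamma2I$, $a=\nu/(\nu-\gamma)$ and $b=\nu/(\nu-\gamma/2)$. Then $b\ge1$ and $a/b\ge7/6$, so $a^{2P}\ge64n\,b^{2P}$. Every eigenvalue $\lambda\ge-\gamma/2$ of $H$ satisfies

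$$\Big(\lambda+\frac\gamma2\Big)\Big(\frac{\nu}{\lambda+\nu}\Big)^{2P}\le\nu b^{2P}.$$

The other eigenvalues contribute nonpositive terms to $w^\top Qw$. Therefore

$$w^\top Qw\le-\frac{\gamma a^{2P}}{8n}+\nu b^{2P}\le-\frac{\gamma a^{2P}}{16n}\le-\frac\nu{64n}.$$

Moreover, $-(H+\nu I)\preceq Q\preceq H+\nu I$. Thus

$$|s^\top Qs-w^\top Qw|\le\nu\tau(2\cdot2^P+\tau)\le\frac{3\nu}{200n}<\frac{\nu}{64n},$$

and $s^\top Qs<0$. □

### B. The transverse step

Let $\mathcal N\doteq\{2^j\mu:\ j=0,1,\dots,\ \ 2^j\mu\le5nL\}$. All calls to $\mathrm{Pol}$ use fresh randomness.

**Algorithm 1** (transverse step from $x$)

1. For each $\nu\in\mathcal N$ with $\nu\le5L$:
   - compute $u=\mathrm{Pol}_1(x,\nu)$ and the candidate $G(x,u)$;
   - set $y_\pm=x\pm ru$, where $r=\frac1{30}\sqrt{\nu/M}$;
   - for both signs and each $\nu'\in\mathcal N$ with $\nu'\ge\nu/2$, compute the candidate $G\big(y_\pm,\mathrm{Pol}_P(y_\pm,\nu')\big)$.
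2. Return a candidate with the smallest value of $f$.

**Theorem 1.** *Let $f$ be a polynomial that is bounded below. Assume that $\|\nabla^2f(x)\|\le L$, that $\|\nabla^2f\|\le nL$ on $x+\varrho\mathbb B$, and that $\|\nabla^4f\|\le M$ on a convex set $\mathcal U\supset x+\varrho\mathbb B$. Algorithm 1 uses $O\big(n(L/\mu)\log^3n\big)$ line queries. If (2) with $C=3000nM$ fails for some $v\in\mathcal U-x$, then, with probability at least $1/36$, the output $z$ satisfies*

$$f(z)\le f(x)-\frac{\mu^2}{50M}.$$

*Proof.* A given $\nu$ requires $O\big(nP^2(L/\nu+\log n)\big)$ queries. Summing over the geometric sequence of scales gives the stated cost. For the rest, let $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$.

*Step 1: the first direction.* We claim that there are a unit vector $q$ and a scale $\nu\in\mathcal N$, with $2\mu\le\nu\le5L$ and $H\succeq-\frac\nu2I$, such that with probability at least $1/6$

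$$\|u\|_\nu\le\tfrac32,\qquad q^\top Hq-r\,|T[u,q,q]|\le-\tfrac\nu4. \tag{6}$$

By (4), the first inequality holds whenever $\zeta\doteq u-R\xi$ satisfies $\|\zeta\|_\nu\le\tau$.

Suppose first that the smallest eigenvalue $-\gamma$ of $H$ is below $-\mu/2$. Take for $q$ a corresponding eigenvector, and take $\nu\in\mathcal N\cap[2\gamma,4\gamma)$. Then $q^\top Hq<-\nu/4$, and the claim follows from Lemma 1.

Suppose now that $H\succeq-\frac\mu2I$, and define

$$\Theta\doteq\max_{v\ne0}\frac{T[v,v,v]^2}{v^\top(H+\mu I)v\;|v|^4}. \tag{7}$$

The inequality of arithmetic and geometric means gives

$$\tfrac16|T[v,v,v]|\le\tfrac12v^\top(H+\mu I)v+\tfrac\Theta{72}|v|^4.$$

By Taylor's theorem, (2) therefore holds on $\mathcal U-x$ with $C=\Theta/72+M/24$. The hypothesis forces $\Theta>450^2nM$.

Let $q$ be a unit maximizer in (7), and set

$$\theta=T[q,q,q],\qquad \rho=q^\top(H+\mu I)q,\qquad \beta=\mu+2\rho.$$

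Then $\theta^2=\Theta\rho$ and $2\mu\le\beta\le5L$. The gradient of the logarithm of the quotient in (7) vanishes at $q$, which gives

$$b\doteq T[q,q,\cdot]=\frac\theta{3\rho}(H+\beta I)q. \tag{8}$$

Take $\nu\in\mathcal N\cap(\beta/2,\beta]$, so that $\nu\ge2\mu$ and $\nu>\rho$. Let $t=|\theta|\nu/(3\rho)$. Since $\beta\ge\nu$, (8) yields

$$|Rb|\ge t\ge\tfrac13\sqrt{\Theta\nu}\ge150\sqrt{nM\nu}.$$

Next, $q^\top(H+\beta I)q=3\rho\le3\nu$ and $0\prec H+\beta I\preceq3(H+\nu I)$. The Cauchy–Schwarz inequality applied to (8) thus gives $|b^\top\zeta|\le3t\|\zeta\|_\nu$. By (5) and Lemma 1, with probability at least $1/6$ we have both $\|\zeta\|_\nu\le\tau$ and

$$|b^\top u|\ge|(Rb)^\top\xi|-|b^\top\zeta|\ge\frac t{2\sqrt n}-3t\tau\ge\frac t{4\sqrt n}.$$

In this event $r|T[u,q,q]|\ge5\nu/4$. Since $q^\top Hq<\nu$, (6) follows.

*Step 2: the second direction.* Assume (6). By (4), $|ru|^2\le\nu/(200M)$. With $E=rT[u,\cdot,\cdot]$, Taylor's theorem gives

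$$\|\nabla^2f(y_\pm)-(H\pm E)\|\le\nu/400.$$

We select one of the two points $y_\pm$, call it $y$, and denote by $-\gamma$ the smallest eigenvalue of $\nabla^2f(y)$.

- If $\|E\|\le4L$, select the sign for which $\pm q^\top Eq\le0$. Then $\gamma\ge\nu/5$ by (6), and $\|\nabla^2f(y)\|\le6L$.
- If $\|E\|>4L$, select the sign for which $\pm E$ has eigenvalue $-\|E\|$. Then $\gamma\ge\|E\|-2L\ge\nu/5$, and $\|\nabla^2f(y)\|\le\gamma+4L$.

In both cases $\gamma\le nL$ by hypothesis. There is a unique number $\nu'\in[2\gamma,4\gamma)$ whose ratio to $\mu$ is a power of two. It satisfies $\nu'\ge2\nu/5$, hence $\nu'\ge\nu/2\ge\mu$, so Algorithm 1 uses it. Lemma 2 applies at $(y,\nu')$. With conditional probability at least $1/6$, the polished direction is a nonzero multiple of a unit vector $w$ with $\kappa_y(w)\le-\nu/10$.

*Step 3: the decrease.* Let $\lambda=\sqrt{3\nu/(5M)}$. Since $\nu\le5L$, we have $|ru|+\lambda\le\varrho$. Averaging the Taylor expansions of $f(y\pm\lambda w)$ cancels the odd terms, so

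$$f(G(y,w))\le f(y)-\frac{\nu\lambda^2}{20}+\frac{M\lambda^4}{24}=f(y)-\frac{3\nu^2}{200M}.$$

Let $y'=2x-y$ be the other point. In the same way,

$$f(y)+f(y')\le2f(x)+r^2u^\top Hu+\frac M{12}|ru|^4\le2f(x)+\frac{\nu^2}{200M}.$$

Since $f(G(x,u))\le f(y')$, we obtain

$$f(G(y,w))+f(G(x,u))\le2f(x)-\frac{\nu^2}{100M}.$$

One of these two candidates therefore lowers $f$ by at least $\nu^2/(200M)\ge\mu^2/(50M)$. □

## IV. Implementation notes and complexity

### A. The complete method

**Assumption 1.** The set $\mathcal S=\{x:f(x)\le f(x^0)\}$ is bounded, and $f(x^0)-\min f\le\Delta$. On $\mathcal U=\operatorname{conv}(\mathcal S)+\varrho\mathbb B$, one has $\|\nabla^2f\|\le L$ and $\|\nabla^4f\|\le M$.

Such constants exist whenever $\mathcal S$ is bounded. Indeed, take bounds on $\operatorname{conv}(\mathcal S)+\mathbb B$ and increase $M$ until $M\ge4L$.

Given $0<\eta\le\sqrt{L^3/M}$ and $0<\sigma\le1/2$, set

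$$\mu=(M\eta^2)^{1/3},\qquad \omega=\frac{\eta^2}{2L},\qquad \omega'=\frac{\mu^2}{50M},\qquad K=1+\frac\Delta{\omega'},\qquad \ell=\Big\lceil36\ln\frac K\sigma\Big\rceil.$$

Note that $\mu\le L$. Coordinate-wise minimality is measured by

$$D(x)\doteq\sum_{i=1}^n\big(f(x)-f(G(x,e_i))\big).$$

As in [1], transverse steps are taken only at approximate coordinate-wise minima.

**Algorithm 2.** Set $x\leftarrow x^0$ and repeat the following two steps.

1. With probability $\mu/(nL)$, compute $D(x)$. If it is computed and $D(x)\le\omega$:
   - run Algorithm 1 from $x$ independently $\ell$ times, and let $z$ be the best output;
   - if $f(z)\le f(x)-\omega'$, set $x\leftarrow z$; otherwise **return** $x$.
2. Draw $i$ uniformly in $\{1,\dots,n\}$ and set $x\leftarrow G(x,e_i)$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 terminates almost surely. With probability at least $1-\sigma$, it returns an $\big(\eta,(M\eta^2)^{1/3},3000nM\big)$-minimum. Its expected number of line queries is*

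$$O\Big(\Big(\frac{nL\Delta}{\eta^2}+\frac{nL}{(M\eta^2)^{1/3}}\Big)\,\ell\,\log^3n\Big).$$

*Proof.* The value of $f$ never increases, so the iterates stay in $\mathcal S$. Each time the test in step 1 is passed, the algorithm either stops or lowers $f$ by at least $\omega'$. Hence the test is passed at most $K$ times.

An iteration that starts with $D(x)>\omega$ lowers $f$ by more than $\omega/n$ in conditional expectation. The expected number of these iterations is thus at most $n\Delta/\omega$. Any other iteration passes the test with probability $\mu/(nL)$, so the expected number of those is at most $KnL/\mu$. Outside Algorithm 1, an iteration costs at most two queries on average, and Algorithm 1 is run at most $K\ell$ times. The bound on the cost now follows from Theorem 1 and

$$\frac{KnL}{\mu}=\frac{nL}{\mu}+\frac{50nL\Delta}{\eta^2}.$$

For correctness, let $x$ pass the test and write $g=\nabla f(x)$. The $i$th term of $D(x)$ is at least $|g_i|\lambda-L\lambda^2/2$ for $0\le\lambda\le\varrho$. Since $L\varrho^2/2>\omega$, we must have $|g_i|\le L\varrho$. Taking $\lambda=|g_i|/L$ gives $|g|^2\le2LD(x)\le\eta^2$.

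If $x+v\notin\mathcal U$, then $f(x+v)>f(x)$ and $|v|>\varrho\ge2\eta/\mu$, so (2) holds for this $v$. Therefore, if $x$ is not a minimum of the stated kind, Theorem 1 applies. Such an $x$ is returned with conditional probability at most $(35/36)^\ell\le\sigma/K$. A union bound concludes the proof. □

For this choice of $\mu$, Young's inequality gives $\eta|v|+\frac\mu2|v|^2\le\mu^2/M+M|v|^4$. A minimum of the kind in Theorem 2 thus satisfies

$$f(x+v)\ge f(x)-(\eta^4/M)^{1/3}-3001\,nM|v|^4\qquad\text{for all }v\in\mathbb R^n. \tag{9}$$

### B. The factor $n$ cannot be reduced at the same cost per step

Let $\mathcal F_C$ be the class of radially unbounded quartics with the following properties:

- $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$;
- $\|\nabla^4f\|\le1$, and $\|\nabla^2f\|\le n$ on $2\mathbb B$;
- inequality (2), with $x=0$, $\mu=1$ and constant $C$, fails for some $v$.

By Theorem 1 with $L=M=\mu=1$, one can find a negative value of any $f\in\mathcal F_{3000n}$ with probability at least $1/36$, using $O(n\log^3n)$ line queries. A line query consists of five linear measurements of the coefficients of $f$. The next result allows arbitrary linear measurements.

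**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le C\le n$. Consider any randomized algorithm that makes at most $cn^2/(C\ln^3n)$ adaptively chosen linear measurements of the coefficients of $f$ and outputs a point $y$. Then, for some $f\in\mathcal F_C$, one has $\mathbb P(f(y)<0)\le1/100$.*

*Proof.* Let $k=\lfloor n/3\rfloor$, and let $x_{(1)},x_{(2)},x_{(3)}$ be disjoint blocks of $k$ variables. Draw $a_1,a_2,a_3$ independently and uniformly in $\{\pm k^{-1/2}\}^k$. Let $W$ be an independent $k\times k\times k$ array of independent standard Gaussian variables. Set

$$\Sigma=a_1\otimes a_2\otimes a_3,\qquad \alpha=100\sqrt{Ck},\qquad Z=W+\alpha\Sigma,$$

$$f(x)=\frac{|x|^2}2+\frac{|x|^4}{24}+\frac{\langle Z,x_{(1)}\otimes x_{(2)}\otimes x_{(3)}\rangle}{8\sqrt k}.$$

Let $\mathcal W$ be the event $\|W\|\le10\sqrt k$. The unit sphere of $\mathbb R^k$ has a $1/6$-net with at most $13^k$ points, and $\|W\|$ is at most twice the maximum over triples of net points. Hence $\mathbb P(\mathcal W)\ge1-2\cdot13^{3k}e^{-25k/2}$, which tends to $1$.

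On $\mathcal W$, one has $\|\nabla^2f\|=O(\sqrt n)$ on $2\mathbb B$. Moreover, $\langle Z,\Sigma\rangle\ge90\sqrt{Ck}$, so the vector $v=-(a_1,a_2,a_3,0)/\sqrt{3C}$ satisfies

$$f(v)\le\frac1C\Big(\frac12+\frac1{24}-\frac{90}{8\sqrt{27}}\Big)<-\frac3{2C}=-\frac12|v|^2-C|v|^4.$$

Thus $f\in\mathcal F_C$ on $\mathcal W$, for large $n$.

Fix the internal randomness of the algorithm. Its measurements are equivalent to $\langle U_j,Z\rangle$, $j=1,\dots,N$, where $U_j$ depends on the earlier answers. By Gram–Schmidt orthogonalization, we may assume that the $U_j$ are orthonormal. Let $U_{N+1}$ be $y_{(1)}\otimes y_{(2)}\otimes y_{(3)}$ normalized to unit length, or $0$ if this tensor vanishes. Set $p=3\ln n$ and $\delta=e\,(p/k)^{3/2}$, and consider the event

$$\mathcal E=\big\{|\langle U_j,\Sigma\rangle|\le\delta\ \text{ for all } j\le N+1\big\}.$$

Given $\Sigma$ and the earlier answers, the $j$th answer is Gaussian with variance $1$ and mean $\alpha\langle U_j,\Sigma\rangle$. We compare this law $\mathbb P$ of $\Sigma$ and the answers with two others:

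- under $\mathbb P_0$, all the means are replaced by $0$;
- under $\mathbb P_1$, the $j$th mean is replaced by $0$ only when $|\langle U_j,\Sigma\rangle|>\delta$.

The densities of $\mathbb P$ and $\mathbb P_1$ agree on $\mathcal E$. By the chain rule, the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is at most $N\alpha^2\delta^2/2$. Pinsker's inequality then gives

$$\mathbb P(\mathcal E)=\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-\tfrac12\alpha\delta\sqrt N.$$

Under $\mathbb P_0$, each $U_j$ is independent of $\Sigma$. Given $U_j$, the variable $\langle U_j,\Sigma\rangle$ is a cubic polynomial in independent signs, with second moment at most $k^{-3}$. The $L^p$ norm of such a polynomial is at most $(p-1)^{3/2}$ times its $L^2$ norm [21, Thm. 9.21]. By Markov's inequality,

$$\mathbb P_0(\mathcal E)\ge1-(N+1)e^{-p}=1-(N+1)n^{-3}.$$

Since $\alpha\delta=O(\sqrt C\,\ln^{3/2}n/n)$, a small $c$ and a large $n_0$ ensure that $\alpha\delta\le1$ and $\mathbb P(\mathcal E)\ge1-1/200$.

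On $\mathcal E\cap\mathcal W$, we have $|\langle Z,U_{N+1}\rangle|\le11\sqrt k$. Since $|y_{(1)}||y_{(2)}||y_{(3)}|\le|y|^3/\sqrt{27}$,

$$f(y)\ge|y|^2\Big(\frac12-\frac{11}{8\sqrt{27}}|y|+\frac{|y|^2}{24}\Big)\ge0,$$

because the quadratic factor has negative discriminant. Hence $\mathbb P(f(y)<0\mid\mathcal W)\le1/100$. This bound persists after averaging over the internal randomness, so it holds for some fixed realization of $f$ on $\mathcal W$. □

In particular, replacing $C\asymp n$ by $C=n^{1-a}$, with $0<a\le1$, raises the cost of one escape to at least the order of $n^{1+a}/\ln^3n$.

### C. Constraints

For problem (1), introduce slack variables $w\in\mathbb R^m$. Let $z=(x,w)$, let $c_i(z)=h_i(x)+w_i^2$, and let $J$ be the Jacobian of $c$. Then (1) amounts to minimizing $f$ subject to $c(z)=0$. Equality constraints can be included without slack variables.

**Assumption 2.** The polynomials $f$ and $c_i$ have degree at most $d$ and coefficients bounded by $B\ge1$, and a point $z^0$ with $c(z^0)=0$ is known. On $\mathcal Z=\{z:|c(z)|\le1/B\}$, one has $|z|\le B$ and $JJ^\top\succeq I/B$. Finally, $f+B|c|^2\ge-B$ everywhere.

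Suppose that the feasible set is compact and that the active gradients are linearly independent at each feasible point. Append a redundant, nowhere active constraint $|x|^{2k}\le r$ with $4k>\deg f$. By compactness, the bounds in Assumption 2 then hold for some $B$.

We use a polynomial exact augmented Lagrangian of the type introduced in [22], [23]:

$$F(z,p)=f+p^\top c+\beta(1+|p|^2)|c|^2+|\phi|^2,\qquad \phi\doteq J(\nabla f+J^\top p).$$

**Theorem 4.** *Let Assumption 2 hold. There are $\beta$ and $\Pi$, bounded by a polynomial in $n,m,B$ that depends only on $d$, with the following property. For $0<\epsilon,\sigma\le1/2$, run Algorithm 2 on $F$ from $(z^0,0)$ with suitable parameters. It makes at most $\Pi\epsilon^{-2}\ln(1/(\epsilon\sigma))$ line queries of $F$ on average. With probability at least $1-\sigma$, its output satisfies $|c(z)|\le\epsilon$ and*

$$f(z')\ge f(z)-\epsilon-\Pi|z'-z|^4\qquad\text{whenever }c(z')=0.$$

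*Proof.* Write $a\lesssim b$ if $a$ is at most $b$ times a polynomial in $n,m,B$ that depends only on $d$. For $\beta\ge2B$, the bound $p^\top c+\beta|p|^2|c|^2\ge-1$ gives

$$F\ge-B-1+\tfrac\beta2|c|^2+|\phi|^2.$$

Since $F(z^0,0)\lesssim1$, we have $\beta|c|^2+|\phi|^2\lesssim1$ on the initial sublevel set. For polynomially large $\beta$, this forces $z\in\mathcal Z$. There,

$$p=\Lambda(z)+(JJ^\top)^{-1}\phi,\qquad \Lambda\doteq-(JJ^\top)^{-1}J\nabla f,$$

so $|p|\lesssim1$. Hence $F$ satisfies Assumption 1 with $L\ge2$, $M=4L$ and $\Delta$ polynomial in $n,m,B,\beta$.

Let $(z,p)$ be a point of this sublevel set with $|\nabla F|\le\eta\le1$. Differentiation gives

$$J\nabla_zF=\phi+2\beta(1+|p|^2)JJ^\top c+2J(\partial_z\phi)^\top\phi,$$

$$\nabla_pF=c+2\beta|c|^2p+2JJ^\top\phi.$$

The first identity yields $\beta|c|\lesssim|\phi|+\eta\lesssim1$. The second then yields $|\phi|\lesssim|c|+\eta$. Thus $\beta|c|\lesssim|c|+\eta$, and a polynomially large $\beta$ ensures $|c|+|\phi|\lesssim\eta$. Fix such a $\beta$.

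Let $c(z')=0$. Then $F(z',\Lambda(z'))=f(z')$, whereas $F(z,p)\ge f(z)-|p||c|$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, applied to $JJ^\top$ at $z$ and $z'$, shows that

$$|\Lambda(z')-p|\lesssim|z'-z|+\eta.$$

Inequality (9) for $F$ now gives $f(z)-f(z')\lesssim\eta+|z'-z|^4$. It remains to take $\eta$ equal to $\epsilon$ divided by a large enough polynomial and to apply Theorem 2. □

Since $\Pi$ does not depend on $\epsilon$, any limit $\bar x$ of such outputs as $\epsilon\to0$ is feasible and satisfies $f(x(t))\ge f(\bar x)-O(t^4)$ along every smooth curve from $\bar x$ on which the active constraints remain active.

## V. Example

Let $n\ge3$ and $t=(x_3,\dots,x_n)$, and consider

$$f(x)=(1+x_1^2)|t|^2+\psi(x_1,x_2),\qquad \psi=x_1^2x_2+x_1^4+x_2^4. \tag{10}$$

This quartic is radially unbounded and has three critical points. Two are global minimizers, with value $-1/64$. The third is the origin, a saddle with positive semidefinite Hessian.

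**Proposition 1.** *Let $x^0\in[1,2]^n$.*

*(i) Run the update rule [1, Eq. (2)] on (10) with any threshold in $(0,1)$. With probability tending to $1$ as $n\to\infty$, one has $f(x^k)\ge0$ for all $k\le2^{n/2}$.*

*(ii) With suitable parameters, Algorithm 2 returns a point within distance $\epsilon$ of a global minimizer with probability at least $1-\sigma$. Its expected number of line queries is polynomial in $n$, $1/\epsilon$ and $\ln(1/\sigma)$.*

*Proof.* (i) As long as some index $j\ge3$ has not been drawn, minimizing along $e_j$ would lower $f$ by at least $1$. The rule therefore draws coordinates. During this phase:

- drawing $j\ge3$ sets $x_j=0$;
- drawing $2$ sets $x_2=-(x_1^2/4)^{1/3}\ge-1$;
- drawing $1$ sets $x_1=0$, because $|t|^2+x_2\ge0$.

Let $k_0=\lfloor n\ln n/4\rfloor$. With probability tending to $1$, index $1$ occurs among the first $k_0$ draws and index $2$ among the next $k_0$. By the coupon collector theorem, the phase lasts more than $2k_0$ draws with probability tending to $1$. On these events, it ends exactly at the origin.

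Since $f\ge|t|^2-x_2^2/4$, a direction $s$ can move the iterate from the origin only if $\sum_{j\ge3}s_j^2\le s_2^2/4$. Represent $s$ as a normalized standard Gaussian vector $g$. This event has probability at most

$$\mathbb E\exp\Big(\tfrac38g_2^2-\tfrac32\sum_{j\ge3}g_j^2\Big)=2^{3-n}.$$

A union bound and the monotonicity of $f(x^k)$ prove the claim.

(ii) Assumption 1 holds with $L\ge2$, $M=4L$ and $\Delta$ polynomial in $n$. Let $x$ be a minimum as in Theorem 2, with $\eta$ below a suitable inverse polynomial in $n$. The gradient bound gives $|t|\le\eta$ and $|\nabla\psi(x_1,x_2)|\le2\eta$.

The set $\{|\nabla\psi|\le1\}$ is compact. On it, the Łojasiewicz inequality bounds the distance to the critical points of $\psi$ by $O(|\nabla\psi|^a)$, for an absolute $a\in(0,1]$. Thus $x$ is within $O(\eta^a)$ of a critical point of $f$. If this point were the origin, (9) at $x+v=(s,-s,0,\dots,0)$ would give

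$$-s^3+2s^4\ge-O(\eta^a)-O(nM)\,(s^4+\eta^{4a}).$$

This is false when $s$ is a small multiple of $1/(nM)$ and $\eta$ is a small enough inverse polynomial in $n$. So $x$ is within $O(\eta^a)$ of a global minimizer, and Theorem 2 bounds the cost. □

## VI. Conclusions

With polished transverse directions, random coordinate minimization approximates third-order local minima of polynomials with bounded sublevel sets at nearly its classical first-order cost. The dimension factor in the guarantee is optimal, up to logarithms, among escape steps that use $\tilde O(n)$ lines. Under a uniform constraint qualification, the guarantee extends to constrained problems of fixed degree.

These results have three limits. They do not give global optimality in general. The lower bound concerns a single escape, and the dependence of the total cost on $\eta$ is not claimed to be optimal. Finally, the constrained method works on a merit function, so its iterates, unlike those of [1], need not be feasible.
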